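# Randomized Parallel Sorting with $\log_2 p+O(1)$ Message Startups

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sorting needs hardly more message startups than a broadcast, even with short messages. Let $p$ be a power of two and let $n\ge p$ be polynomial in $p$. On $p$ single-ported processors, $n$ keys can be sorted with high probability in $\log_2p+3$ rounds using messages of $O(\frac np\log^4p)$ words, while $\log_2p$ rounds are necessary. For $n/p\ge\log^4p$, a second algorithm is work efficient, takes $(1+o(1))\log_2p$ rounds, and has communication volume $(\frac12+o(1))\frac np\log_2p$ per processor. For indivisible keys, this volume is optimal at that number of rounds.

Both algorithms use a random numbering of the processors that is agreed on in advance, and both choose communication partners depending on the keys. The latter is unavoidable: with indivisible keys and a fixed schedule, $\log_2p+O(1)$ rounds force volume $\Omega(n/\sqrt p)$. In the BSP model, the same technique sorts in $k+1$ supersteps of load $O(n/p)$, including splitter selection, once $n/p$ exceeds a constant times $kp^{1/k}\log p$.

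## 1 Introduction

Many parallel programs sort small amounts of data in a frequently repeated coordination step. Splitting an MPI communicator, for example, means sorting a single key per processor [4]. The running time of such a step is dominated by the message startups on its critical path. For broadcast, reduction and all-to-all exchange, about $\log p$ startups are necessary and sufficient. (All logarithms are binary.) We ask what the corresponding number is for sorting.

The input consists of $n=mp$ keys, $m$ on each of $p$ processing elements (PEs). The keys with ranks $(j-1)m+1..jm$ form *block* $j$, which has to end up on PE $j$.

One can sort in $\log p$ rounds by gathering the whole input on every PE. Axtmann, Bingmann, Sanders and Schulz [3] do much better with their *fast work inefficient* algorithm, which compares all pairs of keys on a $\sqrt p\times\sqrt p$ grid. It needs $O(\log p)$ startups, but every PE still handles $\sqrt p$ times its share of the data. Algorithms that avoid a polynomial blowup pay in latency. Hypercube quicksort needs $\Theta(\log^2p)$ startups. Sorting networks can have logarithmic depth [2], but asymptotically not less than about $3.27\log p$ [14].

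This suggests that inefficiency is the price of speed. We show that this is true when the communication schedule is fixed in advance, and false otherwise.

| Algorithm | Rounds | Volume |
|---|---|---|
| All-gather | $\log p$ | $O(mp)$ |
| Fast work inefficient sorting [3, 4] | $O(\log p)$ | $O(m\sqrt p)$ |
| AKS network on blocks [2] | $O(\log p)$, large constant | $O(m\log p)$ |
| Anchor sort (Theorem 1) | $\log p+3$ | $O(m\log^5p)$ |
| BUS-sort, $m\ge\log^4p$ (Theorem 3) | $(1+o(1))\log p$ | $(\frac12+o(1))m\log p$ |

Our algorithms are comparison based and randomized, and they succeed with high probability on every input. They assume that $p$ is a power of two, that $n$ is polynomial in $p$, and that the PEs share a random numbering.

With so few rounds, there is no time to collect a global sample and broadcast splitters. We therefore merge ever larger groups of PEs. The difficulty is that two groups must agree on how to align their sorted sequences *before* they communicate. Our main idea is to distribute, at the very beginning, copies of the samples for all future merges and to sort these copies along with the data. When two groups meet, each has already sorted its own copy of the same sample.

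Section 4 gives the building blocks. Section 5 develops *anchor sort*, which performs each two-way merge in a single round by replicating keys a polylogarithmic number of times. Section 6 develops *bottom-up sample sort* (BUS-sort), which replicates only samples. It also sorts in $k+1$ BSP supersteps when $m$ exceeds a constant times $kp^{1/k}\log p$.

Section 7 contains the lower bounds. Anchor sort is within three rounds of optimal. For indivisible keys, the volume of BUS-sort has the optimal leading constant for its number of rounds, and a fixed schedule with volume $mp^{o(1)}$ needs $(\frac32-o(1))\log p$ rounds.

## 2 Preliminaries

Keys are distinct, which can be enforced by tie breaking [3]. Unless stated otherwise, $p$ is a sufficiently large power of two and $n\le p^{O(1)}$. The *weight* $\mu(I)$ of an interval $I$ of the key space is the fraction of all input keys lying in $I$.

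### 2.1 Model of Computation

We use single-ported message passing as in [3], organized in synchronous *rounds*. In a round, each PE sends at most one message and receives at most one. The sender names the receiver. The receiver need not know the sender in advance. Algorithms must be *conflict-free*: for no input and no random choice may two messages be addressed to the same PE in the same round.

A word holds a key or $O(\log p)$ bits. A round whose longest message has $\ell$ words takes time $\alpha+\beta\ell$. The *volume* of an execution is the sum of these lengths $\ell$ over all rounds. Among $2^i$ PEs, all-gather and regular all-to-all exchange take $i$ rounds using the usual hypercube algorithms.

We also consider BSP *supersteps*, in which a PE may communicate with many others. The *load* of a superstep is the largest number of words sent or received by one PE.

### 2.2 Randomization

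Besides its number, every PE has a *name*. Names are assigned by a uniformly random bijection that is independent of the input and known to all PEs. It can be chosen once, when the program starts. All other random choices are private.

*With high probability* means with probability at least $1-p^{-c}$, for an arbitrary fixed $c$. Hidden constants may depend on $c$ and on the exponent bounding $n$. In the remaining cases, a bound on volume, load or work may be exceeded, or some PEs may *give up*, that is, stop sending and produce no output. A PE always gives up if it misses an expected message or lacks the data for its next step.

## 3 More Related Work

Sending samples ahead of the data is the idea behind Cole's pipelined mergesort [6] and Goodrich's BSP version of it [11]. There, samples of partially merged sequences are passed up the merge tree throughout the computation, at a cost of several steps per level. We borrow this idea, but draw and distribute all samples once, before merging starts.

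Reif and Valiant [18] sort in randomized logarithmic time on bounded degree networks. Leighton and Plaxton [15] give networks of depth about $7.45\log p$ that sort almost all inputs. Nassimi and Sahni [17] trade a replication factor $p^{1/k}$ for time $O(k\log p)$. Axtmann and Sanders [4] compare latency and volume of the practical algorithms. We know of no earlier algorithm with $(1+o(1))\log p$ rounds and volume $mp^{o(1)}$.

For $m\approx p^{1/k}$, sorting in $O(k)$ supersteps of load $O(m)$ is well known [10, 11, 12]. We are not aware of an earlier bound with leading constant one. Networks of $m$-input sorters cannot achieve it, since they need depth $2\log_m n-O(1)$ [8]. Yang, Harsh and Solomonik [20] count phases of sampling and histogramming, each of which involves global collective operations. Dong, Wang and Yi [9] study the total communication volume of sorting with an input independent communication pattern.

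## 4 Building Blocks

### 4.1 Windows

An *item* is a key with a *tag* and possibly the name of a PE. Let $X$ be a multiset of items and $J$ an interval. The *window* $X[J]$ consists of $J$ and, for each tag,

- the sorted list of the items of $X$ with this tag that lie in $J$, and
- the numbers of such items below $J$ and above $J$.

The holder of a window thus knows the rank of each of its items among all items of $X$ with the same tag. The following operations are local and take linear time:

- *Restrict* $X[J]$ to $X[J']$, for $J'\subseteq J$.
- *Concatenate* $X[J]$ and $X[J']$ to $X[J\cup J']$, for adjacent intervals.
- *Merge* $X[J]$ and $Y[J']$ to $(X+Y)[J\cap J']$, where $+$ is the sum of multisets. To do so, restrict both windows, merge the lists and add the counters.

### 4.2 Concentration

Fix $\lambda=\Theta(\log p)$ with a sufficiently large constant. We say that $Z$ is *close to* $E$ if

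$$|Z-E|\le\delta E+\lambda/\delta\qquad\text{for all }\delta\in(0,1].\tag{1}$$

**Lemma 1.** *Let every PE draw one of its input keys uniformly at random. Fix a set $S$ of names and an interval $I$. Each of the following statements fails with probability at most $2e^{-\lambda/2}$.*

1. *The number of input keys of $S$ in $I$, divided by $m$, is close to $|S|\mu(I)$.*
2. *The number of keys drawn by $S$ that lie in $I$ is close to $|S|\mu(I)$.*
3. *A given binomial random variable is close to its mean.*

*Proof.* In the first two cases, $Z$ is the sum of a uniformly random $|S|$-subset of independent variables $Z_1,\dots,Z_p\in[0,1]$ whose average mean is $\mu=\mu(I)$. By Maclaurin's inequality and convexity, for every real $\theta$,

$$\mathbf E\,e^{\theta Z}\le\Big(\frac1p\sum_j\mathbf E\,e^{\theta Z_j}\Big)^{|S|}\le(1-\mu+\mu e^\theta)^{|S|}.$$

So in all three cases the Chernoff bound $\mathbf P[|Z-E|\ge x]\le2e^{-x^2/(2E+x)}$ holds, where $E=\mathbf EZ$. Let $x$ be the minimum of the right side of (1). Then $x^2\ge4E\lambda$ and $x\ge\lambda$, and hence $2E+x\le2x^2/\lambda$. ∎

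Viewed as sets of keys, there are only $O(n^2)$ intervals, and we will use only polynomially many sets of names. With high probability, all our applications of Lemma 1 therefore hold simultaneously. We assume this in the analyses below. In particular, we may apply the estimates to intervals that depend on the random choices.

### 4.3 Realigning Windows

In this subsection, a *partition* divides the key space into consecutive intervals that are open on the left and closed on the right. The outer endpoints are $\pm\infty$.

**Lemma 2.** *Suppose that $g$ PEs, in a known order, hold $X[J_0],\dots,X[J_{g-1}]$ for a partition $(J_i)$. Let $(I_j)$ be another partition into $g$ intervals, whose finite endpoints are specified by their ranks among the items of one tag. If all $2g$ intervals have weight between $0.8/g$ and $1.2/g$, then the windows $X[I_j]$ can be delivered to $g$ distinct prescribed PEs in four rounds. Every message is some $X[J_i]$ or $X[I_j]$. The procedure is conflict-free even if the weight condition fails.*

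*Proof.* In two rounds, every PE obtains the windows of its two predecessors, as far as they exist, and concatenates them with its own. The PE whose original interval contains the upper endpoint of $I_j$ is responsible for $I_j$.

By the weight condition, no interval of one partition contains two intervals of the other. Hence the responsible PE sees both endpoints of $I_j$, and no PE is responsible for more than two intervals. Two more rounds deliver the restricted windows. Regardless of the weights, each $I_j$ has only one responsible PE. ∎

### 4.4 Distributing Packets

**Lemma 3.** *Let names be bit strings, let $R\le p$ be a power of two, and let $z_0,\dots,z_{R-1}$ be fixed bit strings. Suppose that each PE $i$ has a packet of at most $\ell$ words for each PE $i\oplus z_j$. Then all packets can be delivered in $2\log R+1$ rounds with messages of $O(R\ell)$ words.*

*Proof.* Form teams of $R$ PEs whose names agree outside the lowest $\log R$ bits. An all-to-all exchange in each team brings all packets with number $j$ to member $j$. These packets have the same destination team and are forwarded to member $j$ of that team. For each $j$ this permutes the teams, so one round suffices. Every PE now has one packet for each member of its team, and a second all-to-all exchange delivers them. ∎

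## 5 Merging in a Single Round (Anchor Sort)

Every PE gets a random key as its *anchor*. It keeps a window of the data of its current group around this anchor. When two groups are merged, the PE needs just one message: the window of a PE in the other group that has a nearby anchor.

Two problems arise. First, the sender has to know whom to serve. We solve this by including the anchors of future partners in the data. Second, the numbers of anchors that the two groups have in an interval fluctuate, so nearby anchors cannot be matched perfectly. We solve this by retiring a few PEs in every round, so that senders outnumber receivers everywhere.

Let $Q$ and $w$ be the smallest powers of two with $Q\ge4\log p$ and $w\ge64Q\lambda$. Set

$$D=\log p-2\log Q\le Q/4,\qquad M=64Q^2wm=O(m\log^4p).$$

Names are triples $(a,u,v)$ with $a\in\{0,1\}^D$ and $u,v\in0..Q-1$. We call $a$ the *cluster*, $u$ the *lifetime* and $v$ the *lane* of the PE. Let $e_t$ be the $t$-th unit vector. A *$t$-group* is a set of $2^t$ clusters that agree in bits $t+1..D$.

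### 5.1 Preparation

Every PE sorts its input and draws one of its keys uniformly at random. The anchor of PE $(a,u,v)$ is the key drawn by the transposed PE $(a,v,u)$. Anchors are thus distinct, and Lemma 1 applies to the anchors of any fixed set of names. Then we proceed as follows.

1. The PEs $(a,u,\cdot)$ all-gather their input keys and their drawn keys.
2. If $t=(u+v)\bmod Q$ lies in $1..D$, then PEs $(a,u,v)$ and $(a\oplus e_t,v,u)$ send each other the $Q$ drawn keys they know.
3. The PEs $(a,\cdot,v)$ all-gather everything they know.

This takes $2\log Q+1$ rounds. In step 2, PE $(a,u,v)$ receives the keys drawn by $(a\oplus e_t,v,\cdot)$. These are exactly the anchors of lane $v$ in cluster $a\oplus e_t$. As $u$ varies, $t$ takes every value in $1..D$. After step 3, PE $(a,u,v)$ therefore knows the following multiset $X_v(a)$:

- with tag $0$, all input keys of cluster $a$;
- with tag $t$, for each $t\in1..D$, the anchors of lane $v$ in clusters $a$ and $a\oplus e_t$;
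- with tag $D+1$, the anchors of all PEs of cluster $a$ that have lifetime at least $D$.

Each anchor carries the name of the PE it belongs to. For a group $G$, let $X_v(G)=\sum_{a\in G}X_v(a)$. The initial window of a PE is all of $X_v(a)$, which has fewer than $M$ items.

### 5.2 Merging

In step $t=1,\dots,D$, consider a lane $v$ and a $t$-group $H$ with halves $G$ and $G'=G\oplus e_t$. Let $A$ be the sorted list of the $Q2^t$ anchors of lane $v$ in $H$. The crucial observation is that *the items with tag $t$ in $X_v(G)$ are exactly the elements of $A$, and the same holds for $X_v(G')$*. So PEs in both halves know the position in $A$ of each such item in their windows.

Cut $A$ into *cells* of $Qw$ consecutive anchors. If $2^t\le w$, there is a single cell. A PE belongs to the cell containing its anchor. It is a *sender* if its lifetime is at least $t-1$, and it is also a *receiver* if its lifetime is at least $t$. A sender whose window does not contain its whole cell gives up.

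Within each cell, order the PEs by anchor. The $j$-th sender from $G$ sends its window to the $j$-th receiver from $G'$, if there is one. The same happens with $G$ and $G'$ exchanged.

A receiver merges the incoming window with its own. This gives a window of $X_v(H)$ that contains its anchor. It then *trims* the window to the largest subinterval with at most $M$ items strictly below the anchor and at most $M$ items strictly above it.

The assignment of senders to receivers depends only on $A$, so the step is one conflict-free round. Windows always have $O(M)$ words. It remains to show that nobody gives up. Let $\rho_t=4w/2^t$.

**Lemma 4.** *In every cell of step $t$, the global ranks of any two anchors differ by at most $\rho_tn$. Moreover, each half of $H$ has at least as many senders in the cell as the other half has receivers.*

*Proof.* If $2^t\le w$, then $\rho_t>1$, and each half has $(Q-t+1)2^{t-1}$ senders and $(Q-t)2^{t-1}$ receivers in the only cell.

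Otherwise, let $I$ be the smallest interval containing the cell, and let $z=2^{t-1}\mu(I)$. The interval contains exactly $Qw$ elements of $A$. Lemma 1 with $\delta=1/2$ gives $|Qw-2Qz|\le Qz+2\lambda$, and hence

$$w/4\le z\le2w.$$

The upper bound says that $\mu(I)\le\rho_t$, which proves the first claim.

The number of senders from one half is close to $(Q-t+1)z$. The number of receivers from the other half is close to $(Q-t)z$. With $\delta=1/(4Q)$, each deviation is at most $z/4+4Q\lambda$. The surplus of senders is therefore at least $z/2-8Q\lambda\ge w/8-8Q\lambda\ge0$. ∎

Let $B_t(y)$ be the interval of all keys whose global rank differs from that of $y$ by at most $\rho_tn$.

**Lemma 5.** *Consider a PE with lifetime at least $t$, lane $v$, anchor $y$ and $t$-group $H$. After step $t$, it has not given up and holds a window $X_v(H)[J]$ with $J\supseteq B_t(y)$.*

*Proof.* We use induction on $t$. For $t=0$, the window covers the whole key space.

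In step $t$, every sender sees its whole cell by Lemma 4 and the induction hypothesis. By Lemma 4 again, our PE receives a window from a sender whose anchor $y'$ is at most $\rho_tn$ ranks away from $y$. Since $\rho_{t-1}=2\rho_t$, both $B_{t-1}(y)$ and $B_{t-1}(y')$ contain $B_t(y)$. So does the merged window.

Trimming preserves $B_t(y)$ if this interval contains at most $M$ items of $X_v(H)$. Its weight is at most $2\rho_t+1/n\le12w/2^t$. We apply Lemma 1 with $\delta=1$ to each kind of item.

- There are at most $25Q^2wm$ items with tag $0$.
- There are at most $25Q^2w$ items with tag $D+1$.
- The items with a tag $s\in1..D$ are the anchors of lane $v$ in the two, possibly equal, $t$-groups $H$ and $H\oplus e_s$. Each of them contributes at most $25Qw$ items.

The total is at most $(50Q^2+50DQ)wm\le M$. ∎

### 5.3 Delivering the Blocks

Call the PEs with lifetime at least $D$ *survivors*. There are at least $3p/4$ of them. After step $D$, a survivor knows the global rank of every key in its window. Through tag $D+1$, it also knows all anchors of survivors in its window.

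Combine every $w$ consecutive output blocks into a *segment*. A segment has weight $w/p$. By Lemma 1 with $\delta=1/4$, it contains at least $\frac9{16}w-4\lambda\ge w/2$ anchors of survivors. Since $\rho_Dn=4wQ^2m\ge wm$, each of these survivors sees the entire segment.

For $j\le w/2$, the $j$-th of them sends blocks $2j-1$ and $2j$ of the segment to their destinations. This takes two rounds. They are conflict-free because every block has at most one sender.

Altogether we have used $(2\log Q+1)+D+2=\log p+3$ rounds. Each round needs local work $O(M)$, if trimming is done by linear time selection. We get the following result.

**Theorem 1.** *Let $p$ be a power of two and $n=mp\le p^{O(1)}$. Given a shared random numbering of the PEs, anchor sort sorts any input with high probability in $\log p+3$ rounds, using messages of $O(m\log^4p)$ words. Its running time is*

$$\alpha(\log p+3)+O\big((1+\beta)\,m\log^5p\big).$$

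For arbitrary $p$, one round moves the input to the first $2^{\lfloor\log p\rfloor}$ PEs, where it is padded with large dummy keys to $2m$ keys per PE. After sorting, two rounds send the half blocks to their destinations. This gives $\lfloor\log p\rfloor+6$ rounds.

## 6 Bottom-Up Sample Sort (BUS-Sort)

The windows of anchor sort overlap heavily. We now use disjoint windows. These have to be realigned before a merge, and we amortize the cost of that by merging many groups at once.

Names are now strings of $\log p$ bits. A *group* consists of all PEs whose names agree outside the lowest $t$ bits, for some $t$. The *index* of a PE in this group is obtained by reading these $t$ bits in reverse order. The two PEs with index $j$ in the halves of a group thus have indices $2j$ and $2j+1$ in the whole group.

For a parameter $k\in1..\log p$, split the names into $k$ *digits* of nearly equal length, starting with the lowest bits. Every digit takes at most $r=2^{\lceil(\log p)/k\rceil}\le2p^{1/k}$ values. A group of *level* $s$ consists of the PEs that agree in digits $s+1..k$. Let $\Delta_s$ be the set of bit strings that are zero outside digit $s$.

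Fix $0<\varepsilon\le1/100$, put $K=\lambda/\varepsilon^2$, and assume

$$krK\le\varepsilon m.\tag{2}$$

Let $C\le p$ be a power of two with $C\ge K$ or $C=p$. The algorithm begins with two preparatory steps.

1. *Mixing.* Every key moves to an independent random PE among the $C$ PEs whose names differ from that of its owner only in the highest $\log C$ bits. This is a local version of a standard remedy against skew [13]. Every key is also *marked* independently with probability $K/m$. The *sample* of a group is the set of marked keys it holds after mixing.
2. *Copying.* For every $s\in1..k$ and $z\in\Delta_s$, PE $i$ obtains a copy of the sample of PE $i\oplus z$ and gives it tag $s$. Its own keys get tag $0$.

Let $X(G)$ be the multiset of items that a group $G$ holds at this point.

Consider a group $H$ of level $s\ge1$ whose sample has $N$ elements. Its *splitters* are the sample elements with ranks $\lceil jN/|H|\rceil$ for $0<j<|H|$. They define a partition into *buckets* numbered $0..|H|-1$. If $N<|H|$, the PEs of $H$ give up. A group of level $0$ has one bucket, the whole key space. We maintain the following invariant.

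> After level $s$, the PE with index $j$ in a group $H$ of level $s$ holds the window of $X(H)$ on bucket $j$ of $H$.

If $G\subset H$ has level $s-1$, then the items with tag $s$ in $X(G)$ are exactly the sample of $H$. So when level $s$ begins, every PE already knows $N$, the splitters of $H$ inside its window, and the bucket of $H$ to which each of its items belongs.

**Lemma 6.** *With high probability, the following statements hold.*

1. *Every bucket $I$ of a group $H$ satisfies $\big||H|\mu(I)-1\big|\le14\varepsilon$.*
2. *For every group $G$ and every interval $I$ with $E=|G|\mu(I)\le2$, the window $X(G)[I]$ has at most $(E+O(\varepsilon))m$ words.*

*Proof.* Take any group $G$ and interval $I$, and let $E=|G|\mu(I)$. Consider two quantities: the number of keys of $G$ in $I$ after mixing, divided by $m$, and the number of marked ones among them, divided by $K$. We claim that

$$\text{both differ from }E\text{ by at most }3\varepsilon(E+1).\tag{3}$$

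Given the numbering, the two quantities have the same expectation $F$. If $|G|\ge p/C$, every key lands in $G$ with probability $|G|/p$, so $F=E$. Otherwise, the keys of a fixed set of $C|G|$ names land in $G$ with probability $1/C$ each, and no others do. Lemma 1 then gives $|F-E|\le\varepsilon E+\lambda/(\varepsilon C)\le\varepsilon(E+1)$.

Given the numbering, both counts are binomial. So both quantities differ from $F$ by at most $\varepsilon F+\lambda/(\varepsilon K)=\varepsilon(F+1)$. This proves (3).

Applying (3) to the whole key space shows that $N/(K|H|)$ is within $6\varepsilon$ of $1$. A bucket contains $N/|H|$ sample elements up to rounding, and $1/K\le\varepsilon$. Applying (3) to the bucket yields $|E-1|\le7\varepsilon+3\varepsilon(E+1)$, which implies the first statement.

Finally, $X(G)$ consists of the keys of $G$ and the samples of at most $kr$ groups $G\oplus z$. By (3), it has at most $(m+krK)(E+3\varepsilon(E+1))$ items in $I$. Counters and endpoints take $O(k)$ words. The second statement now follows from (2). ∎

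### 6.1 One Superstep per Level

Choose $C=p$. The proof of Lemma 6 then makes no use of the random numbering, so we can fix the names such that PE $j$ has index $j-1$ in the whole machine.

Mixing and copying take one superstep together, because the owner of a marked key can send it directly to all the at most $kr$ PEs that need it. An owner has $O(K)$ marked keys by Lemma 1. By (2) and Lemma 6, the load is $(1+O(\varepsilon))m$.

In level $s$, every PE cuts its window at the splitters of its new group $H$. It sends each piece to the PE in charge of the corresponding bucket. That PE concatenates the pieces coming from each subgroup and merges the results. This establishes the invariant.

By Lemma 6, a PE sends and receives $O(r)$ pieces with $(1+O(\varepsilon))m$ items in total. Their counters add $O(kr)=O(\varepsilon m)$ words. After level $k$, the items with tag $0$ are the sorted input, and the counters give their ranks.

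**Theorem 2.** *Let $p$ be a power of two, $n=mp\le p^{O(1)}$, $1\le k\le\log p$ and $0<\varepsilon\le1/100$. Suppose that $m\ge c_1kp^{1/k}\varepsilon^{-3}\log p$ for a sufficiently large constant $c_1$. Using private random bits only, BUS-sort sorts any input with high probability in $k+1$ supersteps of load $(1+O(\varepsilon))m$. Every PE ends up with at most $(1+O(\varepsilon))m$ consecutive keys and knows their exact ranks.*

Since the ranks are known, one more superstep gives perfect balance.

### 6.2 Single-Ported Implementation

Now let $C$ be the smallest power of two with $C\ge K$. Mixing takes $\log C$ hypercube rounds, in each of which every key crosses with probability $1/2$. After each round, the number of keys on a PE is binomial with mean $m$, so messages have $O(m)$ words. Copying uses Lemma 3 with $R<2kr$ and packets of $O(K)$ words. By (2), these messages also have $O(m)$ words.

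Consider level $s$ in a group $H$. For a group $G\subseteq H$, cut the sequence of buckets of $H$ into $|G|$ runs of equal length, and let $I_j^G$ be the union of the buckets in run $j$. By Lemma 6, $|G|\mu(I_j^G)$ is within $14\varepsilon$ of $1$. Call $G$ *aligned* if its PE with index $j$ holds $X(G)[I_j^G]$ for every $j$.

First, all subgroups of level $s-1$ are aligned using Lemma 2. This takes four rounds with messages of $O(m)$ words. Every PE then notes the splitters of $H$ inside its new window.

Next, suppose that both halves of a group $G\subseteq H$ are aligned. Their PEs with index $j$ hold windows on the same interval $I_{2j}^G\cup I_{2j+1}^G$. Each sends the other the part it needs, and both merge. After this round, $G$ is aligned. By Lemma 6, the messages have at most $(\frac12+O(\varepsilon))m$ words. We need one such round for each bit of digit $s$. Then $H$ is aligned, which is the invariant.

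A final application of Lemma 2, using the ranks for tag $0$, moves block $j$ to PE $j$. Overall there are

- $\log p$ rounds with messages of at most $(\frac12+O(\varepsilon))m$ words, and
- $O(k+\log r+\log C)$ further rounds with messages of $O(m)$ words.

Apart from one local sort, each round needs local work $O(m)$.

**Theorem 3.** *Let $p$ be a power of two, $n=mp\le p^{O(1)}$ and $m\ge\log^4p$. Given a shared random numbering of the PEs, BUS-sort sorts any input with high probability in*

$$\log p+O\Big(\sqrt{\log p}+\frac{\log p}{\log m}\Big)$$

*rounds with volume at most $(\frac12+o(1))m\log p$. Its running time is at most*

$$(1+o(1))\Big(\alpha+\beta\frac m2\Big)\log p+O(m\log n).$$

*Proof.* Choose $\varepsilon=(\log p)^{-1/3}$, $d=\lfloor\min(\sqrt{\log p},\frac15\log m)\rfloor$ and $k=\lceil(\log p)/d\rceil$. Then $r\le2^d\le m^{1/5}$. Hence $krK/\varepsilon=O(m^{1/5}\log^3p)=o(m)$, so (2) holds. Moreover, $\log C=O(\log\log p)$ and $\log r\le\sqrt{\log p}$. Finally, $k=O(\sqrt{\log p}+\log p/\log m)=o(\log p)$. Substituting these values into the counts above gives the claim. ∎

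To leading order, the communication cost is that of a hypercube all-to-all exchange in which all destinations are known beforehand [5].

## 7 Lower Bounds

The bounds in this section allow shared randomness, unlimited local computation, and failure probability $1/3$.

### 7.1 Rounds and Supersteps

A PE can learn something from the absence of a message, so it is not enough to count the inputs it has heard from. We use the polynomial degree method of [7, 19] instead.

**Theorem 4.** *If $p\ge4$ is a power of two, every conflict-free single-ported sorting algorithm needs at least $\log p$ rounds, regardless of message lengths.*

*Proof.* Give every PE keys that are consecutive in the sorted order. For $b=p/2+1$ of the PEs, an input bit decides whether the keys are low or high. The other $p/2-1$ PEs hold fixed middle keys. Let $z$ be the number of low PEs.

Block $p/2$ is high if $z=0$. It is the input of the $(p/2-z)$-th middle PE if $0<z<p/2$, and it is low otherwise. From a correct output, PE $p/2$ can therefore determine $(-1)^z$ on all inputs except the single one with $z=b$.

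Fix the random bits. We claim that the indicator of any state of a PE after $t$ rounds is a polynomial of degree at most $2^t$ in the input bits. This is clear for $t=0$. The indicator of receiving a given message from a given PE in round $t+1$ is a sum of state indicators of that PE. As there are no conflicts, the indicator of receiving nothing is one minus the sum of all these indicators. The new state is determined by the old state and by what is received, so the degree at most doubles.

Let $g\in[-1,1]$ be the expected value of the guess of PE $p/2$ after $T$ rounds. It has degree at most $2^T$. Summed over all inputs, $(-1)^zg$ is at least $(2^b-1)/3-1>0$. This sum vanishes for every polynomial of degree less than $b$. Hence $2^T>p/2$. ∎

For supersteps, a standard influence argument suffices (cf. [11, 19]). Consider an algorithm of load $h$ that outputs $O(m)$ keys per PE together with their ranks. Replace the smallest key by a new largest one, and fix random bits for which both runs succeed. All other keys change their rank, so $\Omega(p)$ PEs end in different states. Initially only one PE differs, and a superstep multiplies this number by at most $2h+1$.

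Suppose now that $m=\Theta(p^\gamma)$ for a constant $\gamma>0$ such that $1/\gamma$ is not an integer. At load $O(m)$, this argument shows that $\lceil1/\gamma\rceil$ supersteps are necessary. Theorem 2 uses one more.

### 7.2 Volume

We call keys *indivisible* if a PE can send or output only keys that it was given or has received, and each key takes one word in a message. A *schedule* specifies who sends to whom in each round.

The next proof extends the argument of Bruck et al. [5] for all-to-all exchange to small inputs, by counting schedules in the spirit of [1].

**Theorem 5.** *Let $m\ge\log^2p$. Sorting indivisible keys in $(1+o(1))\log p$ rounds requires volume at least $(\frac12-o(1))m\log p$ on some input.*

*Proof.* Let $T$ be the number of rounds and fix $\eta\in(0,1/4)$. There are at most $(p+1)^{pT}=2^{O(n)}$ schedules. In a given schedule, the route of a key is determined by its origin and by the set of rounds in which it moves. With at most $(\frac12-\eta)T$ moves, it can thus reach at most $2^Te^{-2\eta^2T}\le p^{1-\eta^2}$ PEs. Call the key *cheap* if its destination is one of them.

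Assign the ranks at random. Any given $\lceil\eta n\rceil$ keys are all cheap with probability at most $(2p^{-\eta^2})^{\eta n}=2^{-\Omega(n\log p)}$. By a union bound over all schedules and all sets of keys, some input has fewer than $\eta n$ cheap keys in every schedule.

On this input, at least $(1-\eta)(\frac12-\eta)nT$ words are sent in total. Each round has at most $p$ messages, so the volume is at least $(1-\eta)(\frac12-\eta)mT$. Since $\eta$ is arbitrary, the claim follows. ∎

### 7.3 Fixed Schedules

An algorithm has a *fixed schedule* if its schedule depends only on the random bits. The contents and lengths of its messages may still depend on the keys. Examples are sorting networks, hypercube quicksort, and the hypercube implementation of fast work inefficient sorting in [4].

The reason for the following bound is that a PE that has heard from only a quarter of the machine cannot tell which of about $\sqrt p$ candidates holds the median. Munro and Paterson [16] use the same effect for selection in one pass.

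**Theorem 6.** *Let $x\ge0$. Suppose that an algorithm with a fixed schedule of $\log p+x$ rounds sorts indivisible keys with volume at most $V$, with probability at least $2/3$ on every input. Then*

$$V+m\ge\frac{n}{2^{x+3}\sqrt p}.$$

*Proof.* Draw $\xi_1,\dots,\xi_p$ independently and uniformly from $[0,1]$. Give PE $i$ the keys $(\xi_i,1),\dots,(\xi_i,m)$, ordered lexicographically. Block $p/2$ is then the input of the PE whose value $\xi_i$ has rank $p/2$. Fix random bits for which the algorithm succeeds with probability at least $2/3$ over this input.

Consider the moment after round $\log p-2$. Let $U$ be the set of PEs from which PE $p/2$ can still be reached. Then $|U|\le2^{x+2}$. In a successful run, each key of block $p/2$ has by now been seen by some PE in $U$, and no PE has seen more than $V+m$ keys.

The state of a PE in $U$ is a function of $(\xi_i)_{i\in S}$ for a fixed set $S$ with $|S|\le p/4$. All keys it has seen originate in $S$. Condition on these values. For $i\in S$, the value $\xi_i$ has rank $p/2$ exactly if a specific number $j\in[p/4,p/2]$ of the other $N=p-|S|$ values are smaller. Note that $N-j\ge p/4$.

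The probability $\binom Nj\xi_i^j(1-\xi_i)^{N-j}$ of this event is largest for $\xi_i=j/N$. By Stirling's formula, it is at most

$$\sqrt{\frac{N}{2\pi j(N-j)}}\le\sqrt{\frac4{\pi p}}<\frac4{3\sqrt p}.$$

Now count the keys of block $p/2$ seen by those PEs in $U$ that have seen at most $V+m$ keys. This count is at least $m$ in a successful run. Taking expectations gives

$$\frac23\,m\le2^{x+2}(V+m)\frac4{3\sqrt p},$$

which is the claim. ∎

So no fixed schedule with $\log p+O(1)$ rounds improves asymptotically on the volume $n/\sqrt p$ of fast work inefficient sorting. With the volume of either of our algorithms, a fixed schedule needs at least $\frac32\log p-O(\log\log p)$ rounds.

## 8 Conclusion

With a shared random numbering, the latency of sorting polynomially many keys is $\log p+O(1)$ startups, and a polylogarithmic overhead in volume is enough to achieve it. For $n/p\ge\log^4p$, a lower order increase in latency even yields the optimal leading constant in the volume for indivisible keys. Both results depend on choosing communication partners according to the keys.

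We have not implemented the algorithms. The factor $\log^5p$ of anchor sort exceeds $\sqrt p$ on any existing machine, so BUS-sort is the more plausible candidate for practice. It remains open whether $\log p+O(1)$ rounds and volume $O(\frac np\log p)$ can be achieved simultaneously, and whether the shared random numbering can be avoided.
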